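# A Temporal Difference Critic That Learns in the Hitting Time, Based on Sparse Multiscale Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a linear critic can learn when it builds its own features. Consider any policy whose Markov chain is irreducible, and let τ bound its expected hitting times. From one trajectory of length O(τ log³τ) we construct features of which O(log³τ) are nonzero at each state. With these features, averaged TD(0) estimates the value function, up to an additive constant, to relative accuracy ε in an energy norm after O(ε⁻²τ log¹¹τ) transitions. The bound does not depend on the discount factor, covers the average cost case, and needs no reversibility. The same dictionary serves all costs and discount factors. On every chain, every estimator needs a number of transitions of the order of the hitting time, and the rate τ/ε² is optimal in the worst case. TD(0) with a complete orthonormal basis can need order τ² transitions. The main step shows that the Bellman operator of any chain has polylogarithmic condition number relative to the Dirichlet form of an undirected graph, and that this graph can be read off the trajectory.**

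***Index Terms*— Feature adaptation, temporal difference learning, hitting time, non-reversible Markov chains, successor representation, sample complexity.**

## I. Introduction

In a Markov decision process (MDP), a controller selects actions so as to keep a long-run cost small. Actor-critic methods do this without a model. The critic estimates the value function of the current policy from observed transitions, and the actor uses the estimate to improve the policy. The actor can move only as fast as the critic learns.

A linear critic trained by temporal differences (TD) [2] depends heavily on its features. Prabuchandran, Bhatnagar and Borkar [1] adapt them by gradient search on the Grassmann manifold, and ask for guarantees with TD(0) and for the average cost. A point of that manifold is a subspace, which determines what the critic can represent. The speed of learning depends on more, namely on the kernel $\Phi\Phi^T$ of the feature matrix $\Phi$. For an orthonormal basis that represents every value function, this kernel is the identity, and the critic is a lookup table. We therefore ask how fast TD(0) can be with the best features, whether such features can be sparse, and whether they can be learned.

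Many ways of constructing features have been proposed. In [3], the parameters of a basis are tuned. The successor representation is introduced in [4], and Laplacian eigenfunctions and diffusion wavelets are used in [5]. The subspaces learned by TD itself are studied in [6], [7]. These works do not bound the number of transitions that the resulting critic needs on a general chain.

For given features, finite-time bounds such as [8], [9] depend polynomially on the horizon $1/(1-\gamma)$ and on the mixing time. In [10], linear dependence on the horizon is shown to be necessary for methods confined to the span of their temporal differences. For reversible chains, TD is gradient descent on a Dirichlet norm [11]. In [12], this view is extended to general chains and the horizon is removed from the error modulo constants. The price is the inverse spectral gap of the additive reversibilization, which is of order $N^2$ on a directed cycle with $N$ states. The closest statistical results are [13] and [14]. The loop estimator of [13] has error of order $(1-\gamma)^{-2}\sqrt{\tau/T}$ after $T$ transitions, up to logarithms. In [14], asymptotic horizon-free bounds are given for value differences under tabular batch TD. A known transition matrix can be handled in nearly linear time [15], but that is not a statement about samples.

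In this paper we show that, up to logarithms, the hitting time is the sample complexity of policy evaluation to constant relative accuracy, on every chain and for every discount factor. It is attained by TD(0) with sparse learned features (Theorems 2 and 3, Proposition 3). To our knowledge, this guarantee was not available for any estimator, including model-based ones. Our feature rule differs from that of [1], whose recursion we do not analyze.

Several ideas are borrowed. Theorem 1 is a discrete, quantitative relative of Kato's theorem on fractional powers of accretive operators [16]. Adding local functions over scales comes from multilevel preconditioning [17]. Graphs of time-lagged pairs are used in [18], random thresholds in [19], iterate averaging in [20], and subtraction of an estimated mean cost in [21].

Section II sets up the problem. Section III compares the Bellman operator with a reversible energy, and Section IV constructs sparse features for such an energy. Section V gives the algorithm and Section VI its analysis. Section VII contains lower bounds, and Section VIII concludes.

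## II. The Framework and Preliminaries

Consider a finite MDP with states $\{1,\ldots,N\}$, $N\ge2$, under a fixed stationary randomized policy. Let $X_t$ and $Z_t$ be the state and action at time $t$, and $k(X_t,Z_t)$ the observed cost. Let $P$ be the unknown transition matrix of $\{X_t\}$, and $k(s)$ the mean cost in state $s$. Write $T_s=\min\{t\ge0:X_t=s\}$ and $t_{\rm hit}=\max_{u,s}\mathbb E_uT_s$.

*Assumption 1:* $P$ is irreducible, and we are given a power of two $\tau\ge\max\{2,t_{\rm hit}\}$.

Set $J=\log_2(2\tau)$ and $\Lambda=J+1$. The letters $c,C$ denote positive absolute constants that may change between lines.

Let $d$ be the stationary distribution and $D=\mathrm{diag}(d)$. Kac's return time formula gives $1/d(s)\le\tau+1$, so $N\le\tau+1$. Define
$$\langle x,y\rangle=x^TDy,\quad \|x\|^2=\langle x,x\rangle,\quad \bar x=\langle\mathbf 1,x\rangle,\quad \mathrm{Var}(x)=\|x-\bar x\mathbf 1\|^2 .$$
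The Euclidean norm is $|\cdot|$, and $e_s$ is a unit coordinate vector. A star on a matrix denotes its adjoint for $\langle\cdot,\cdot\rangle$. Both $P$ and $P^*$ are nonexpansive in $\|\cdot\|$ and preserve constants and means.

For $\gamma\in[0,1]$, put $L=I-P$ and $\Delta=I-\gamma P$. The critic seeks the unique solution $V$ of
$$\Delta V=k-\bar k\mathbf 1,\qquad \bar V=0. \tag{1}$$
For $\gamma<1$, the discounted value function is $V+\bar k\mathbf 1/(1-\gamma)$. For $\gamma=1$, $V$ is the differential value function. Let $\sigma^2=\mathbb E_d(k(X_0,Z_0)-k(X_0))^2$. This is zero when the cost depends only on the state, as it does for the chain of state-action pairs.

We measure a function by its increments over dyadic time lags:
$$\omega_j(x)^2=\mathbb E_d\big(x(X_0)-x(X_{2^j})\big)^2,\qquad \mathcal E(x)=\sum_{j=0}^J2^{-j}\omega_j(x)^2 . \tag{2}$$
Thus $\mathcal E(x)=\sum_{u,v}w_{uv}(x(u)-x(v))^2=x^TWx$, where $w_{uv}\ge0$ and $W$ is the Laplacian of a connected undirected graph. Our error criterion is the seminorm
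$$\|x\|_\gamma^2=(1-\gamma)\mathrm{Var}(x)+\mathcal E(x). \tag{3}$$
Keeping only the term $j=0$ of (2) gives the usual Dirichlet seminorm [11], [12], up to normalization. That term controls the error passed to the actor (Corollary 1).

Let $\mathcal D=\{1,\frac12,\ldots,2^{-J}\}$, and let $\nu$ be the smallest element of $\mathcal D$ with $\nu\ge1-\gamma$. Then
$$\max\{1-\gamma,\tfrac1{2\tau}\}\le\nu\le\max\{2(1-\gamma),\tfrac1{2\tau}\}. \tag{4}$$
Put $M_\nu=W+\nu D$ and $\|x\|_M^2=x^TM_\nu x$. We use two dual quantities:
$$\|f\|_*=\sup_{\|y\|_M\le1}\langle y,f\rangle,\qquad \|f\|_-=\sup_{\bar y=0,\ \mathcal E(y)\le1}\langle y,f\rangle .$$
Note that $\|f\|_*^2=(Df)^TM_\nu^{-1}Df$.

The next two lemmas are standard; see [22] and [23], respectively.

*Lemma 1:* Let $\zeta$ be a possibly randomized stopping time with finite mean, and let $n_\zeta(s)$ count the visits to $s$ at times $0,\ldots,\zeta-1$. For any initial law,
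$$|\mathbb E\,n_\zeta(s)-d(s)\mathbb E\zeta|\le\tau d(s),$$
and the left side is zero if $X_\zeta=X_0$. If also $\mathbb E[\zeta-t\mid\mathcal F_t]\le b\tau$ on $\{t<\zeta\}$ for all $t$, then $\mathbb E\,n_\zeta(s)^p\le p!\,((b+1)\tau d(s))^p$ for all integers $p\ge1$.

*Proof:* The function $h(u)=\mathbb E_uT_s$ takes values in $[0,\tau]$ and satisfies $Lh=\mathbf 1-e_s/d(s)$. Optional stopping gives
$$\mathbb E\zeta-\mathbb E\,n_\zeta(s)/d(s)=\mathbb E[h(X_0)-h(X_\zeta)],$$
which proves the first two claims. Under the extra hypothesis, the conditional expected number of remaining visits is always at most $(b+1)\tau d(s)$. Bound $n_\zeta(s)^p$ by $p!$ times the number of nondecreasing $p$-tuples of visit times, and condition successively. ∎

*Lemma 2:* Let $B\succ0$ be a fixed $N\times N$ matrix. Let $\{Y_i\}$ be a finite adapted sequence with $0\preceq Y_i\preceq B$, and put $\bar Y=\sum_i\mathbb E[Y_i\mid\mathcal F_{i-1}]$. For $x>0$, with probability at least $1-2Ne^{-x}$,
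$$\tfrac12\bar Y-xB\preceq\sum_iY_i\preceq2\bar Y+xB .$$

*Proof:* By congruence, take $B=I$. Then $\log\mathbb E[e^{\pm Y_i}\mid\mathcal F_{i-1}]\preceq(e^{\pm1}-1)\mathbb E[Y_i\mid\mathcal F_{i-1}]$. The trace exponential supermartingale of [23] gives $\mathbb E\,\mathrm{tr}\exp(\pm\sum_iY_i-(e^{\pm1}-1)\bar Y)\le N$. Apply Markov's inequality. ∎

## III. A Reversible Energy for an Arbitrary Chain

Let $Q_j=P^{2^j}$ and $U_j=2^{-j}\sum_{t<2^j}P^t$, so that $U_0=I$. These matrices commute, are nonexpansive, and satisfy
$$LU_j=2^{-j}(I-Q_j),\qquad U_j-U_{j+1}=\tfrac12U_j(I-Q_j). \tag{5}$$
Stationarity and Jensen's inequality give
$$\omega_j(x)^2=2\langle x,(I-Q_j)x\rangle,\qquad \|(I-Q_j)x\|,\ \|(I-Q_j^*)x\|\le\omega_j(x). \tag{6}$$

*Lemma 3:* For all $x$ and $s$,
$$\mathrm{Var}(x)\le2\tau\mathcal E(x),\qquad (x(s)-\bar x)^2\le4\tau\Lambda\mathcal E(x).$$

*Proof:* Take $\bar x=0$. Lemma 1 with $\zeta=2\tau$ gives $U_J(u,s)\ge d(s)/2$. Hence $U_J=\frac12\mathbf 1d^T+\frac12P'$, where $P'$ is stochastic and preserves $d$. So $\|U_Jx\|\le\frac12\|x\|$. By (5), (6) and Cauchy–Schwarz,
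$$\tfrac12\|x\|\le\|x-U_Jx\|\le\tfrac12\sum_{j<J}\omega_j(x)\le\tfrac12\sqrt{2\tau\mathcal E(x)} .$$

For $t\le2^J$, the interval $[0,t]$ is a union of dyadic intervals, at most one of each length. There are $2^{J-j}$ dyadic intervals of length $2^j$ in $[0,2^J]$. Therefore
$$\mathbb E_d\max_{t\le2\tau}(x(X_t)-x(X_0))^2\le\Lambda\sum_j2^{J-j}\omega_j(x)^2=2\tau\Lambda\mathcal E(x).$$
From any initial state, $s$ is hit by time $2\tau$ with probability at least $\frac12$. The left side is thus at least $\frac12\sum_ud(u)(x(s)-x(u))^2\ge\frac12x(s)^2$. ∎

Together with (4), this yields
$$\|x\|_M^2\le2\|x\|_\gamma^2\ \text{ if }\bar x=0,\qquad x(s)^2\le8\tau\Lambda\|x\|_M^2\ \text{ for all }x. \tag{7}$$

The usual analysis of TD tests $Lx$ against $x$, which sees only the symmetric part of $P$. We test it against averages of $x$ over the past.

*Theorem 1:* For all $x$ and all $\gamma\in[0,1]$,
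$$\|Lx\|_-\le\tfrac32\sqrt{\mathcal E(x)},\qquad \sqrt{\mathcal E(x)}\le6\Lambda^2\|Lx\|_-, \tag{8}$$
$$\|\Delta x\|_*\le\tfrac32\|x\|_M,\qquad \|x\|_\gamma\le C\Lambda^2\|\Delta x\|_* . \tag{9}$$

*Proof:* Telescoping (5) gives
$$L=\sum_{j<J}2^{-j-1}(I-Q_j)^2+2^{-J}(I-Q_J).$$
By (6) and Lemma 3, for every $y$,
$$|\langle y,Lx\rangle|\le\sum_{j<J}2^{-j-1}\omega_j(y)\omega_j(x)+2^{-J}\sqrt{\mathrm{Var}(y)}\,\omega_J(x)\le\tfrac32\sqrt{\mathcal E(y)\mathcal E(x)}.$$
Since $\Delta=(1-\gamma)I+\gamma L$, the first inequalities in (8) and (9) follow.

For the other two we use only test functions of mean zero. These are orthogonal to $\Delta\mathbf 1$, so we may assume $\bar x=0$. Put $y=\sum_{j=0}^JU_j^*x$. Then $\bar y=0$ and $\|y\|\le\Lambda\|x\|$, and (5), (6) give
$$\mathcal E(x)=2\langle y,Lx\rangle . \tag{10}$$

We next bound $\mathcal E(y)$. For any $z$,
$$\mathcal E(z)=2\sum_j\langle z,U_j^*L^*z\rangle\le2\Lambda\|z\|\,\|L^*z\|.$$
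Taking $z=U_l^*f$ and using (5), we get $\mathcal E(U_l^*f)\le4\Lambda2^{-l}\|f\|^2$. Now
$$U_j^*x=U_J^*x+\tfrac12\sum_{j\le l<J}U_l^*(I-Q_l^*)x .$$
Hence, by (6) and Lemma 3,
$$\sqrt{\mathcal E(U_j^*x)}\le2\sqrt\Lambda\Big(2^{-J/2}\|x\|+\tfrac12\sum_l2^{-l/2}\omega_l(x)\Big)\le3\Lambda\sqrt{\mathcal E(x)} .$$
So $\sqrt{\mathcal E(y)}\le3\Lambda^2\sqrt{\mathcal E(x)}$, and (10) completes the proof of (8).

Finally, $L=\Delta-(1-\gamma)P$ and $(1-\gamma)\|x\|^2\le\langle x,\Delta x\rangle$. Thus (10) gives
$$\|x\|_\gamma^2\le\langle 2y+(2\Lambda+1)x,\ \Delta x\rangle . \tag{11}$$
By (7) and the bounds on $y$, the test function in (11) has $M$-norm at most $C\Lambda^2\|x\|_\gamma$. This completes the proof of (9). ∎

Theorem 1 says that the kernel $\Phi\Phi^T$ should approximate $M_\nu^{-1}$. This inverse is dense, but it has a sparse approximate factorization.

## IV. Sparse Features for an Undirected Graph

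Let $\hat W$ be the Laplacian of a weighted undirected graph on the states. Let $\hat d$ be a probability vector, $\hat D=\mathrm{diag}(\hat d)$, and suppose that
$$\min_s\hat d(s)\ge\tfrac1{4\tau},\qquad \hat W\preceq90\hat D. \tag{12}$$
For $\mu\in\mathcal D$, define
$$\hat M_\mu=\hat W+\mu\hat D,\qquad R_\mu=\mu\hat M_\mu^{-1}\hat D .$$
The matrix $\hat M_\mu$ is strictly diagonally dominant with nonpositive off-diagonal entries, and $\hat M_\mu\mathbf 1=\mu\hat D\mathbf 1$. So $R_\mu$ is stochastic. It is the normalized successor representation of the graph at horizon $1/\mu$.

We clip its columns at random heights. For $t\in(0,1]$, let
$$\psi_{\mu,z,t}(s)=\min\Big\{\Big(\frac{R_\mu(s,z)}t-1\Big)_+,\,1\Big\}.$$
For each pair $(\mu,z)$, draw $m$ thresholds $t$ uniformly from $(0,1]$, all independently. Each gives the feature
$$\sqrt{\frac{t}{m\mu\hat d(z)}}\ \psi_{\mu,z,t}. \tag{13}$$
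Let $\Phi_\nu$ be the matrix whose columns are the features with $\mu\ge\nu$.

*Proposition 1:* Let $m=C_0\Lambda^2$, with $C_0$ a sufficiently large absolute integer. With probability at least $1-\frac12\tau^{-10}$, at most $2m\Lambda$ features are nonzero at each state, and for all $\nu\in\mathcal D$,
$$\frac c\Lambda\hat M_\nu^{-1}\preceq\Phi_\nu\Phi_\nu^T\preceq4\Lambda\hat M_\nu^{-1}.$$

*Proof:* **Sparsity.** A feature is nonzero at $s$ exactly when $t<R_\mu(s,z)$. For fixed $s$ and $\mu$, the number of such features is a sum of independent Bernoulli variables with total mean $m$. It exceeds $2m$ with probability at most $e^{-m/3}$. Take a union bound over $s$ and $\mu$.

**Upper bound.** The function $f=R_\mu e_z/t$ satisfies $\hat M_\mu f=\mu\hat d(z)e_z/t$. The function $\psi=\psi_{\mu,z,t}$ is obtained from $f$ by a nondecreasing 1-Lipschitz map that fixes zero. Comparing edge by edge and state by state,
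$$\psi^T\hat M_\mu\psi\le\psi^T\hat M_\mu f\le\mu\hat d(z)/t .$$
So each feature $\varphi$ of scale $\mu$ has $\varphi^T\hat M_\mu\varphi\le1/m$.

On the sparsity event, at most $4m$ features of one scale are nonzero at the ends of an edge. By Cauchy–Schwarz, a combination of them with coefficient vector $r$ has $\hat M_\mu$-energy at most $4|r|^2$. There are at most $\Lambda$ scales, and $\hat M_\nu\preceq\hat M_\mu$ for each. Hence $\Phi_\nu^T\hat M_\nu\Phi_\nu\preceq4\Lambda I$, which is equivalent to the upper bound.

**Lower bound.** Direct integration gives
$$\int_0^1\psi_{\mu,z,t}\,dt=(\ln2)\,R_\mu e_z .$$
Split the integral at $t_0\in(0,1)$ and apply Cauchy–Schwarz on $[t_0,1]$. With $|y|_1$ the $\ell_1$ norm,
$$(\ln2)^2(y^TR_\mu e_z)^2\le2\ln(1/t_0)\int_0^1t\,(y^T\psi_{\mu,z,t})^2dt+2t_0^2|y|_1^2 .$$
Divide by $\mu\hat d(z)$ and sum over $z$ and $\mu\ge\nu$:
$$(\ln2)^2\sum_{\mu\ge\nu}\mu\,y^T\hat M_\mu^{-1}\hat D\hat M_\mu^{-1}y\le2\ln(1/t_0)\,y^T\mathbb E[\Phi_\nu\Phi_\nu^T]y+Ct_0^2\tau^3|y|_1^2. \tag{14}$$

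Each eigenvalue $\alpha$ of $\hat D^{-1/2}\hat W\hat D^{-1/2}$ lies in $[0,90]$. So some $\mu\in\mathcal D$ with $\mu\ge\nu$ satisfies $\mu\le\alpha+\nu\le91\mu$, and then $\mu/(\alpha+\mu)^2\ge c/(\alpha+\nu)$. The left side of (14) is therefore at least $c\,y^T\hat M_\nu^{-1}y$. Also,
$$|y|_1^2\le y^T\hat D^{-1}y\le91\,y^T\hat M_\nu^{-1}y.$$
Taking $t_0$ to be a small constant times $\tau^{-2}$, we obtain $\mathbb E[\Phi_\nu\Phi_\nu^T]\succeq(c/\Lambda)\hat M_\nu^{-1}$.

The matrix $\Phi_\nu\Phi_\nu^T$ is a sum of independent terms $\varphi\varphi^T\preceq\hat M_\nu^{-1}/m$. Apply Lemma 2 with $x=C\Lambda$ and take a union bound over $\nu$. For large $C_0$, the loss $x/m$ is a small fraction of $c/\Lambda$. ∎

## V. The Critic Algorithm

The algorithm follows one trajectory from an arbitrary state. It uses neither resets nor a second sample of the next state. Its inputs are $\tau$, $\gamma$ and an integer $n\ge1$.

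**(A) [Feature Construction]** Let $T_0=4C_0\tau\Lambda^3$ and observe $T_0+2\tau$ transitions. Let $\hat d$ be the empirical distribution of $X_0,\ldots,X_{T_0-1}$. Define the Laplacian $\hat W$ by
$$x^T\hat Wx=\frac1{T_0}\sum_{t<T_0}\sum_{j=0}^J2^{-j}\big(x(X_t)-x(X_{t+2^j})\big)^2. \tag{15}$$
If (12) fails, report failure. Otherwise draw the features (13). This step uses neither the costs nor $\gamma$.

**(B) [Mean Cost]** Let $\eta$ be the average of the next $n\tau$ costs.

**(C) [TD(0) with Averaging]** Put $\Phi=\Phi_\nu$, with rows $\phi_s^T$. Let $s_0$ be the current state. Divide the rest of the trajectory into epochs. An epoch ends at the first visit to $s_0$ that occurs at least $\tau$ steps after the epoch began. Starting from $r_0=0$, for $i=0,\ldots,n-1$ set
$$g_i=\frac1\tau\sum_{t\in\text{epoch }i}\Big(k(X_t,Z_t)-\eta+\gamma\phi_{X_{t+1}}^Tr_i-\phi_{X_t}^Tr_i\Big)\phi_{X_t}, \tag{16}$$
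$$r_{i+1}=r_i+a\,g_i,\qquad a=(\Lambda^5n)^{-1/2}. \tag{17}$$
Return $\hat V=\Phi\,\frac1n\sum_{i<n}r_i$.

Step (C) is TD(0) with the updates applied at the end of each episode, as in [2]. The length $\zeta$ of an epoch satisfies $\tau\le\mathbb E\zeta\le2\tau$, so (B) and (C) use at most $3n\tau$ transitions in expectation. With the sparsity of Proposition 1, step (C) needs $O(N\Lambda^3)$ memory and $O(\Lambda^3)$ amortized operations per transition. Step (A) inverts $\Lambda$ matrices of order $N$, once.

## VI. Convergence Analysis

We first show that a trajectory slightly longer than the hitting time determines the energy.

*Proposition 2:* For $C_0$ large enough, with probability at least $1-\frac12\tau^{-10}$, condition (12) holds and
$$\tfrac18M_\nu\preceq\hat M_\nu\preceq5M_\nu\qquad\text{for all }\nu\in\mathcal D .$$

*Proof:* Cut the first $T_0$ steps into blocks of length $4\tau$. Fix $s$, and let $Y$ be the number of visits to $s$ in a block, divided by $\tau d(s)$. By Lemma 1, conditionally on the past, $\mathbb EY\in[3,5]$ and $\mathbb EY^p\le p!\,5^p$. Hence $\mathbb Ee^{\vartheta Y}\le\exp(\vartheta\,\mathbb EY+50\vartheta^2)$ for $|\vartheta|\le\frac1{10}$. Taking $\vartheta=\pm\frac1{100}$, the average of $Y$ over the blocks lies in $[2,8]$, except with probability $2\exp(-C_0\Lambda^3/200)$. A union bound over $s$ gives
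$$\tfrac12D\preceq\hat D\preceq2D. \tag{18}$$

Now fix $j$, and let $Y_t=(e_{X_t}-e_{X_{t+2^j}})(e_{X_t}-e_{X_{t+2^j}})^T$. Lemma 3 gives $Y_t\preceq B:=16\tau\Lambda M_{2^{-J}}$. Write $\Gamma_j(X_t)=\mathbb E[Y_t\mid\mathcal F_t]$, so that $W=\sum_j2^{-j}\sum_sd(s)\Gamma_j(s)$.

Within one residue class of $t$ modulo $2^j$, the time windows do not overlap. So Lemma 2 applies to each class, with conditional means $\Gamma_j(X_t)$. There are fewer than $4\tau$ classes over all $j$, and $x=C\Lambda$ suffices for a union bound.

Add the resulting inequalities with weights $2^{-j}/T_0$. The conditional means sum to $\sum_j2^{-j}\sum_s\hat d(s)\Gamma_j(s)$, which lies between $W/2$ and $2W$ by (18). The weight $2^{-j}$ cancels the number of classes, so the error terms sum to $\Lambda xB/T_0\preceq\frac18M_{2^{-J}}$. Thus
$$\tfrac14W-\tfrac18M_\nu\preceq\hat W\preceq4W+\tfrac18M_\nu .$$
Adding $\nu\hat D$ gives the claimed comparison. Finally, $W\preceq8D$ gives $\hat W\preceq5M_1\preceq45D\preceq90\hat D$, and (18) gives the first part of (12). ∎

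Propositions 1 and 2 combine to give the following result.

*Theorem 2:* With probability at least $1-\tau^{-10}$, step (A) succeeds, $O(\Lambda^3)$ features are nonzero at each state, and
$$\frac c\Lambda M_\nu^{-1}\preceq\Phi_\nu\Phi_\nu^T\preceq C\Lambda M_\nu^{-1}\qquad\text{for all }\nu\in\mathcal D. \tag{19}$$

We next bound the noise in one epoch. Let $X_0=X_\zeta=s_0$ be its endpoints. Lemma 1 applies with $b=2$ and gives
$$\mathbb E\,n_\zeta(s)=d(s)\mathbb E\zeta,\qquad \mathbb E\,n_\zeta(s)^2\le18\tau^2d(s)^2 . \tag{20}$$
Minkowski's inequality then gives $\mathbb E\zeta^2\le18\tau^2$. By Cauchy–Schwarz, for any $f$,
$$\mathbb E\sup_{\|y\|_M\le1}\Big(\sum_{t<\zeta}y(X_t)f(X_t)\Big)^2\le\frac1\nu\sum_s\frac{\mathbb E\,n_\zeta(s)^2}{d(s)}f(s)^2\le\frac{18\tau^2}\nu\|f\|^2. \tag{21}$$

*Lemma 4:* For every $x$,
$$\mathbb E\sup_{\|y\|_M\le1}\Big(\sum_{t<\zeta}y(X_t)\big(\gamma x(X_{t+1})-x(X_t)\big)\Big)^2\le C\tau^2\Lambda^3\|x\|_M^2 .$$

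*Proof:* Write $\gamma x(X_{t+1})-x(X_t)=\gamma(x(X_{t+1})-x(X_t))-(1-\gamma)x(X_t)$. The last term is handled by (21), since $1-\gamma\le\nu$.

The epoch is a closed loop, so the remaining sum is unchanged when a constant is added to $y$. Let $\chi_1,\ldots,\chi_{N-1}$ be an $\mathcal E$-orthonormal basis of the functions of mean zero, and put $\chi(s)=(\chi_i(s))_i$. Lemma 3 gives $|\chi(s)|^2\le4\tau\Lambda$. It suffices to bound the second moment of the vector
$$\sum_{t<\zeta}\chi(X_t)\big(x(X_{t+1})-x(X_t)\big). \tag{22}$$

Let $F(s)=\chi(s)(Lx)(s)$, and solve $Lh=F-\bar F$ coordinatewise. Since $h(X_\zeta)=h(X_0)$, the vector (22) equals
$$\sum_{t<\zeta}\chi(X_t)\big(x(X_{t+1})-Px(X_t)\big)\ -\ \zeta\bar F\ -\ \sum_{t<\zeta}\big(h(X_{t+1})-Ph(X_t)\big).$$

The first term is a stopped martingale. By (20), its second moment is at most $\mathbb E\zeta\cdot4\tau\Lambda\,\omega_0(x)^2\le8\tau^2\Lambda\mathcal E(x)$. For the second term, $|\bar F|=\|Lx\|_-$, so (8) gives the bound $C\tau^2\mathcal E(x)$. The third term is also a stopped martingale. By (6) and (8), its second moment is at most
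$$2\,\mathbb E\zeta\sum_i\langle h_i,Lh_i\rangle\le24\tau\Lambda^2\sum_i\|Lh_i\|_-^2=24\tau\Lambda^2\sum_{i,j}\langle\chi_i\chi_j,Lx\rangle^2. \tag{23}$$

To bound this double sum, we use that $\mathcal E$ is the energy of a graph. Put $z=\sum_j\langle\chi_j,Lx\rangle\chi_j$, and write $\nabla y=y(u)-y(v)$ for a pair $(u,v)$. Then
$$\langle y,Lx\rangle=\sum_{u,v}w_{uv}\nabla y\,\nabla z\ \text{ for all }y,\qquad \mathcal E(z)=\|Lx\|_-^2\le\tfrac94\mathcal E(x).$$
With $\tilde\chi=(\chi(u)+\chi(v))/2$, we have the product rule $\nabla(\chi_i\chi_j)=\tilde\chi_j\nabla\chi_i+\tilde\chi_i\nabla\chi_j$. Hence
$$\langle\chi_i\chi_j,Lx\rangle=G_{ij}+G_{ji},\qquad G_{ij}=\sum_{u,v}w_{uv}\nabla\chi_i\,\tilde\chi_j\nabla z .$$
The $\nabla\chi_i$ are orthonormal for the weights $w$. Bessel's inequality in the index $i$ gives
$$\sum_{i,j}G_{ij}^2\le\sum_{u,v}w_{uv}|\tilde\chi|^2(\nabla z)^2\le4\tau\Lambda\mathcal E(z).$$
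So (23) is at most $C\tau^2\Lambda^3\mathcal E(x)$. ∎

Put $\mathcal V=\|V\|_\gamma^2+\sigma^2$, and let $\xi=\eta-\bar k$ be the error of step (B).

*Lemma 5:* From any initial state, $\mathbb E\xi^2\le C\Lambda^5\nu\mathcal V/n$.

*Proof:* Solve $Lh=k-\bar k\mathbf 1$. Counting time from the start of step (B),
$$n\tau\xi=h(X_0)-h(X_{n\tau})+\sum_{t<n\tau}\big[k(X_t,Z_t)-k(X_t)+h(X_{t+1})-Ph(X_t)\big].$$
The sum is a martingale. By Lemma 1, the expected number of visits to $s$ is at most $2n\tau d(s)$. Using Lemma 3 for the boundary term, we get
$$\mathbb E\xi^2\le C(\sigma^2+\Lambda\mathcal E(h))/(n\tau).$$
Since $Lh=\Delta V$, Lemma 3 and (8) give
$$\|Lh\|_-\le(1-\gamma)\sqrt{2\tau}\,\|V\|+\tfrac32\sqrt{\mathcal E(V)}.$$
By (4) and (8), $\mathcal E(h)\le C\Lambda^4\tau\nu\|V\|_\gamma^2$. Also $\sigma^2\le2\tau\nu\sigma^2$. ∎

We can now prove the main result.

*Theorem 3:* Let Assumption 1 hold, and condition on the event of Theorem 2. For every $\gamma\in[0,1]$, every cost function and every $n\ge1$,
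$$\mathbb E\|\hat V-V\|_\gamma^2\le\frac{C\Lambda^{11}}n\big(\|V\|_\gamma^2+\sigma^2\big).$$
In particular, for $\varepsilon\in(0,1]$, the mean square error is at most $\varepsilon^2(\|V\|_\gamma^2+\sigma^2)$ after an expected $O(\varepsilon^{-2}\tau\log^{11}\tau)$ transitions, including those spent on the features.

*Proof:* We use four consequences of (19), the last two together with (7):

- $\|\Phi r\|_M^2\le C\Lambda|r|^2$ for all $r$.
- $(c/\Lambda)\|f\|_*^2\le|\Phi^TDf|^2\le C\Lambda\|f\|_*^2$ for all $f$.
- $|\phi_s|^2\le C\tau\Lambda^2$ for all $s$.
- $V=\Phi r^*$ for some $r^*$ with $|r^*|^2\le C\Lambda\mathcal V$.

Put $u_i=r_i-r^*$, $A=\Phi^TD\Delta\Phi$ and $b=\Phi^TD\mathbf 1$. Then $u^TAu\ge0$ for all $u$, and $|b|^2\le C\Lambda/\nu$.

Given the history up to the end of step (B), the epochs are independent and identically distributed. Let $\kappa\in[1,2]$ be their mean length divided by $\tau$, and let $\mathbb E_i$ denote expectation given the history before epoch $i$. By (20) and (1),
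$$\mathbb E_i\,g_i=-\kappa(Au_i+\xi b). \tag{24}$$

With $x=\Phi u_i$, the temporal difference in (16) is the sum of three terms:
$$\gamma x(X_{t+1})-x(X_t),\qquad k(X_t,Z_t)-k(X_t)+\gamma\big(V(X_{t+1})-PV(X_t)\big),\qquad -\xi .$$
Apply Lemma 4 to the first and (21) to the third, in each case with the upper bound in (19). The second is a martingale difference with stationary variance at most $2\mathcal V$. Together they give
$$\mathbb E_i|g_i|^2\le C\big(\Lambda^5|u_i|^2+\Lambda^2\mathcal V+\Lambda\xi^2/\nu\big). \tag{25}$$

Let $\Xi=\Lambda^2\mathcal V+n\Lambda\xi^2/\nu$. Then $\xi^2|b|^2\le C\Xi/n$, and Lemma 5 gives $\mathbb E\,\Xi\le C\Lambda^6\mathcal V$. Note that
$$4a|\xi||b||u_i|\le|u_i|^2/n+4na^2\xi^2|b|^2.$$
Expanding $|u_i+ag_i|^2$ and using (24), (25) and $a^2\Lambda^5=1/n$, we find
$$\mathbb E_i|u_{i+1}|^2\le(1+C/n)|u_i|^2+Ca^2\Xi .$$
Iterating, and then applying (25) again, gives throughout the run
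$$\mathbb E|u_i|^2\le C\Lambda\mathcal V,\qquad \mathbb E|g_i|^2\le C\Lambda^6\mathcal V. \tag{26}$$

The iterates need not contract, but their average has a small residual. Let $\tilde u=\frac1n\sum_{i<n}u_i$. Summing (17) and using (24),
$$A\tilde u=-\xi b+\frac1{\kappa n}\sum_{i<n}(g_i-\mathbb E_i\,g_i)-\frac{u_n-u_0}{\kappa an}.$$
By (26) and the orthogonality of martingale differences, each term has second moment at most $C\Lambda^6\mathcal V/n$.

Finally, $A\tilde u=\Phi^TD\Delta(\hat V-V)$. Theorem 1 therefore gives
$$\|\hat V-V\|_\gamma^2\le C\Lambda^4\|\Delta(\hat V-V)\|_*^2\le C\Lambda^5|A\tilde u|^2 .$$
Taking expectations completes the proof. ∎

We now relate this error to the actor. As in [1], let $\gamma<1$, and let $\rho(\theta)$ be the discounted cost of a differentiable policy $\pi_\theta$, averaged over an initial distribution $\beta$. Put $q^T=(1-\gamma)\beta^T\Delta^{-1}$. The policy gradient formula [24] reads
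$$(1-\gamma)\nabla\rho(\theta)=\sum_sq(s)\,\mathbb E_s\big[\nabla_\theta\log\pi_\theta(s,Z_0)\,\big(k(s,Z_0)+\gamma V(X_1)\big)\big]. \tag{27}$$
Adding a constant to $V$ does not affect it, because the score has mean zero.

*Corollary 1:* Suppose $|\nabla_\theta\log\pi_\theta|\le G$. Under the conditions of Theorem 3, replacing $V$ by $\hat V$ changes the right side of (27) by a vector with mean square norm at most
$$CG^2\big(1+(1-\gamma)\tau\big)\Lambda^{11}\mathcal V/n .$$

*Proof:* Let $x=\hat V-V$. Since the score has mean zero, the change has squared norm at most $G^2\sum_sq(s)\mathbb E_s(x(X_1)-x(s))^2$. Lemma 1 with an independent geometric time gives $q(s)\le(1+(1-\gamma)\tau)d(s)$. Now use $\omega_0(x)^2\le\|x\|_\gamma^2$ and Theorem 3. ∎

## VII. Lower Bounds and an Example

The costs in this section depend only on the state, so $\sigma=0$. The first result shows that Theorem 3 is optimal up to logarithms when $\tau$ is of the order of $t_{\rm hit}$.

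*Proposition 3:* Consider any estimator that observes $T\ge1$ transitions of one trajectory and their costs.

(a) Fix any irreducible $P$, even one known to the estimator, and any $\gamma\in[0,1]$. If $T<t_{\rm hit}/2$, there are an initial state and a cost for which $\|\hat V-V\|_\gamma\ge\|V\|_\gamma>0$ with probability at least $\frac14$.

(b) For $T\ge\tau\ge4$, there are a chain with $t_{\rm hit}\le\tau$ and a cost for which, at $\gamma=1$,
$$\mathbb E\|\hat V-V\|_\gamma^2\ge c\,(\tau/T)\,\|V\|_\gamma^2>0 .$$

*Proof:* (a) If $\mathbb P_u(T_s>T)\le\frac12$ for all $u,s$, the Markov property gives $t_{\rm hit}\le2T$. So some pair has $\mathbb P_u(T_s>T)>\frac12$. On that event, the costs $e_s$ and $-e_s$ produce the same observations. Their solutions of (1) are $V$ and $-V$, with $V$ nonconstant. Any estimate is at distance at least $\|V\|_\gamma$ from one of them.

(b) Take two states with costs $\pm1$ and switching probability $p$. Then $t_{\rm hit}=V(1)-V(2)=1/p$, and the relative error of $\hat V$ equals the relative error of its estimate of $1/p$. Compare $p=1/\tau$ with $p=(1+\varepsilon)/\tau$, where $\varepsilon=\frac12\sqrt{\tau/T}$. The Kullback–Leibler divergence of the second trajectory law from the first is at most $\frac43T\varepsilon^2/\tau=\frac13$. Their total variation distance is thus below $\frac12$. Under one of them, the relative error is at least $c\varepsilon$ with probability at least $\frac14$. ∎

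The next example shows that choosing the subspace is not enough. Both critics in it can represent every function.

*Proposition 4:* Let $N\ge32$ be a power of two. Consider the cycle $s\mapsto s+1 \pmod N$, with $\gamma=1$, $\tau=N$ and $k=e_N-e_{N/2}$. Run TD(0) from zero with any orthonormal basis of $\mathbb R^N$ and any step sizes, updating online or by epochs, with or without averaging. Give it the exact mean cost $\bar k=0$. After any $T\le N^2/16$ transitions,
$$\|\hat V-V\|_\gamma^2\ge\|V\|_\gamma^2/(30\Lambda).$$
The algorithm of Section V has a smaller mean square error than this after $O(N\log^{12}N)$ transitions.

*Proof:* Here $V=-\frac12$ on $\{1,\ldots,N/2\}$ and $V=\frac12$ elsewhere. So $\omega_j(V)^2\le2^{j+1}/N$ and $\mathcal E(V)\le2\Lambda/N$.

Since $\Phi\Phi^T=I$, the estimates are those of tabular TD(0). The entry at a state of zero cost can become nonzero only after the entry at its successor has, and this takes at least $N-1$ further transitions. Hence at most $1+T/(N-1)\le N/8$ entries are nonzero in each half of the cycle.

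The error therefore takes each of the values $\pm\frac12$ on at least $3N/8$ states, and its variance is at least $9/64$. Lemma 3 gives $\mathcal E(\hat V-V)\ge9/(128N)$, which proves the lower bound. The last claim is Theorem 3 with $n=C\Lambda^{12}$. ∎

## VIII. Concluding Remarks

Every irreducible finite chain has sparse features with which TD(0) reaches constant relative accuracy in the hitting time, up to logarithms and uniformly in the discount factor. The features can be learned from a trajectory of about the same length, and no estimator can do with substantially fewer transitions for all costs.

The result has limits. The dictionary has $O(N\Lambda^3)$ elements, so it accelerates learning without compressing the state space. Very rare states make the hitting time large, and Proposition 3 shows that a relative error guarantee for all costs must pay for them. We have not optimized the logarithmic factors or run experiments.

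The analysis also holds the policy fixed while the critic runs. A dictionary remains valid for any other policy that satisfies Assumption 1 and (19), but otherwise step (A) must be repeated. A natural next problem is to update the graph (15) and its features incrementally as the actor moves.

## References

[1] K. J. Prabuchandran, S. Bhatnagar, and V. S. Borkar, "An actor critic algorithm based on Grassmanian search," in *IEEE Conference on Decision and Control*, 2014.

[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, 1988.

[3] I. Menache, S. Mannor, and N. Shimkin, "Basis function adaptation in temporal difference reinforcement learning," *Annals of Operations Research*, vol. 134, 2005.

[4] P. Dayan, "Improving generalization for temporal difference learning: The successor representation," *Neural Computation*, vol. 5, 1993.

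[5] S. Mahadevan and M. Maggioni, "Value function approximation with diffusion wavelets and Laplacian eigenfunctions," in *NIPS*, 2005.

[6] Y. Tang and R. Munos, "Towards a better understanding of representation dynamics under TD-learning," arXiv:2305.18491.

[7] C. Le Lan *et al.*, "Bootstrapped representations in reinforcement learning," arXiv:2306.10171.

[8] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," in *COLT*, 2018.

[9] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett, "Optimal and instance-dependent guarantees for Markovian linear stochastic approximation," in *COLT*, 2022.

[10] T. Li, G. Lan, and A. Pananjady, "Accelerated and instance-optimal policy evaluation with linear function approximation," arXiv:2112.13109.

[11] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869.

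[12] R. Liu and A. Olshevsky, "Temporal difference learning as gradient splitting," arXiv:2010.14657.

[13] F. Z. Dai and M. R. Walter, "Loop estimator for discounted values in Markov reward processes," in *AAAI*, 2021.

[14] D. Cheikhi and D. Russo, "On the statistical benefits of temporal difference learning," in *ICML*, 2023.

[15] M. B. Cohen *et al.*, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," in *FOCS*, 2018.

[16] T. Kato, "Fractional powers of dissipative operators," *Journal of the Mathematical Society of Japan*, vol. 13, 1961.

[17] J. H. Bramble, J. E. Pasciak, and J. Xu, "Parallel multilevel preconditioners," *Mathematics of Computation*, vol. 55, 1990.

[18] B. Perozzi, R. Al-Rfou, and S. Skiena, "DeepWalk: Online learning of social representations," in *KDD*, 2014.

[19] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *Journal of the ACM*, vol. 54, 2007.

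[20] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

[21] J. N. Tsitsiklis and B. Van Roy, "Average cost temporal-difference learning," *Automatica*, vol. 35, 1999.

[22] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002, Ch. 2.

[23] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electronic Communications in Probability*, vol. 16, 2011.

[24] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," in *NIPS*, 1999.
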